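# Proof Length versus Budget in the Logic of Budget-Constrained Dependency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naumov and Tao added budgets to Armstrong's axioms of functional dependency and proved the resulting system complete for Boolean combinations of dependencies. This article determines how long proofs in that system must be in the worst case. Without budgets, every valid formula has a proof with quadratically many lines. With budgets, an explicit valid formula of size $O(n^2)$ needs $(1+o(1))\,n2^{n-1}$ instances of Transitivity, even though all propositional tautologies are axioms.

The main result is a tight trade-off. We give a valid formula of size $O(n^3)$ whose shortest proof has $2^{\Theta(n\log\log\lambda/\log\lambda)}$ lines after the budget in its conclusion is multiplied by $\lambda$, for every $4\le\lambda\le 2^n$. Thus a proof of polynomial length may have to overstate a budget exponentially. A matching upper bound holds, up to a factor polynomial in the size of the formula, for all valid formulas with $n$ attributes and at most two attributes on the left of each dependency.

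## 1 Introduction

A functional dependency $A\rhd B$ says that the values of the attributes in set $A$ determine those in set $B$. Armstrong [1974] axiomatized this relation. Naumov and Tao [2015, 2017] gave each attribute a price and wrote $A\rhd_p B$ when $A$ determines $B$ after further attributes are bought for at most $p$ dollars. They proved that every valid formula follows by propositional logic from three principles:

1. *Reflexivity:* $A\rhd_p B$, where $B\subseteq A$,
2. *Augmentation:* $A\rhd_p B\to A,C\rhd_p B,C$,
3. *Transitivity:* $A\rhd_p B\to(B\rhd_q C\to A\rhd_{p+q}C)$.

Their theorem goes beyond Armstrong's in two ways: it has budgets, and it covers all Boolean combinations of dependencies. Can it be improved to say that every valid formula has a *short* proof? With either feature alone, it can (Theorem 1 and Proposition 2). With both, it cannot, even if the proof is allowed to establish budgets far above the true ones.

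To see the difficulty, consider the hypotheses $\varnothing\rhd_1 a$, $a\rhd_1 b$, and $a\rhd_1 c$. Two dollars buy either of $b$ and $c$. Three dollars buy both, because $a$ is paid for once. A proof that treats $b$ and $c$ separately arrives at four dollars. To arrive at three, it passes through a statement such as $\varnothing\rhd_2 a,b$, which records what has been bought. Without budgets no record is needed, since obtaining $a$ twice does no harm.

Next, suppose we know only that $n$ attributes can be ordered so that each is available for one dollar given at most one earlier attribute. Then $n$ dollars buy everything. A proof must work for every order, and the obvious proof keeps a record for each of the $2^n$ sets. We show that this proof uses an asymptotically optimal number of instances of Transitivity.

One might hope to save records by overpaying. In the last example, buying every attribute from scratch gives a short proof with budget $n^2$. The picture changes when an attribute may have two prerequisites. Arrange the attributes in layers, each depending on the previous one through an expander. If a proof has few records, then for some arrangement every useful record holds only a small part of each layer. The proof must then buy parts of the previous layer repeatedly, and the number of purchases doubles with each layer.

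We prove three tight bounds. Below, $m$ is the number of distinct dependencies in a formula, and logarithms are binary.

- **Integer budgets** (Theorems 2 and 3). A valid formula with $n$ attributes and integer budgets at most $K$ has a proof with $O(2^nm^2K)$ lines. The second example above requires $n2^{n-1}+O(n^3)$ instances of Transitivity.
- **Inflated budgets** (Theorems 4 and 5). Let $4\le\lambda\le2^n$, and multiply the budgets to be proved by $\lambda$. The example with two prerequisites then requires $2^{\Theta(n\log\log\lambda/\log\lambda)}$ lines. Up to a factor $m^2$, this upper bound holds for every valid formula with $n$ attributes whose left sides have at most two attributes.
- **Real budgets** (Theorem 6). For $n\ge2$ and $m\ge2(n+1)$, the worst-case length is $(m/n)^{\lfloor n/2\rfloor+1}$, up to a factor $2^{O(n)}$.

The lower bounds are unconditional, and they allow proofs to introduce new attributes and budgets.

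We know of no earlier bounds on proof length for this system. The closest results are the exponential lower bounds of Hrubeš [2007] for modal logics, which have been carried over to other logics, including linear ones [Akbar Tabatabai and Jalali 2026]. From Hrubeš we take the idea of counting only the non-propositional axioms and treating them as Horn clauses. His bounds rest on monotone circuit complexity, whereas our arguments are direct. Hadarean, Horn, and King [2015] bound the number of theory lemmas in proofs that may use only the atoms of the input formula. We make no such restriction.

Our count of Transitivity instances adapts the weighting argument of Jerrum and Snir [1982] for the permanent. Stacked expanding layers, and the division of a computation into segments, come from pebbling [Paul and Tarjan 1978; Hong and Kung 1981; Lengauer and Tarjan 1982]. Pebbling bounds do not apply as they stand, because a short proof may mention large sets, and nested uses of Augmentation can hold many sets in reserve. For real budgets we use the meet-in-the-middle method of Horowitz and Sahni [1974], and the exponent parallels Erickson's [1999] bound for $k$-SUM.

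Sections 2 and 3 recall the system and define proof length. Section 4 gives three short proofs for later use. Section 5 introduces routes and derivation trees. Sections 6, 7, and 8 prove the three bounds, and Section 9 concludes.

## 2 Syntax and Semantics

**Definition 1.** An *atom* is an expression $A\rhd_pB$, where the *left side* $A$ and the *right side* $B$ are finite sets of attributes and the *budget* $p$ is a non-negative real number. Formulas are built from atoms with $\neg$ and $\to$.

Conjunction and disjunction are the usual abbreviations, and $A,B$ denotes $A\cup B$. The *size* of a formula is its number of symbols, where each occurrence of an attribute or a budget is one symbol.

An *informational model* consists of a set of attributes, a cost in $[0,\infty]$ for each attribute, and a set of vectors of attribute values. It satisfies $A\rhd_pB$ if there is a finite set $C$ of total cost at most $p$ such that any two vectors that agree on $A\cup C$ also agree on $B$. A formula is *valid* if it holds in all models whose attributes include its own.

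An occurrence of an atom is *positive* if it lies under an even number of negations and antecedents of implications. Otherwise it is *negative*.

**Definition 2.** For $\lambda\ge1$, formula $\varphi^\lambda$ is obtained from $\varphi$ by multiplying the budget of every positive occurrence of an atom by $\lambda$.

Thus $\varphi^\lambda$ keeps the assumptions of $\varphi$ and weakens its conclusions.

## 3 Axioms

The system has all propositional tautologies and the three principles of Section 1 as axioms, and Modus Ponens as its rule. Naumov and Tao [2015] proved that a formula is provable if and only if it is valid. We therefore work with provability only.

An *instance* is an instance of Reflexivity, Augmentation, or Transitivity. A set of instances *implies* a formula if every truth assignment to atoms that satisfies the set also satisfies the formula.

**Definition 3.** For a provable formula $\varphi$, let $\ell(\varphi)$ be the least size of a set of instances that implies $\varphi$.

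The instances occurring in a proof imply its last line. Conversely, if $S$ implies $\varphi$, then $S$, one tautology, and $|S|$ applications of Modus Ponens form a proof. So the shortest proof of $\varphi$ has between $\ell(\varphi)$ and $2\ell(\varphi)+1$ lines.

## 4 Examples of Proofs

**Proposition 1.** *Each of the following formulas is implied by at most four instances:*

- (W) $A\rhd_pX\to A\rhd_{p'}Y$, *where $Y\subseteq X$ and $p\le p'$;*
- (U) $(A\rhd_pX)\wedge(A\rhd_qY)\to A\rhd_{p+q}X,Y$;
- (S) $(A\rhd_pX)\wedge(C\rhd_qD)\to A\rhd_{p'}Y$, *where $C\subseteq X$, $Y\subseteq X\cup D$, and $p+q\le p'$.*

*Proof.* For (W), use the Reflexivity instance $X\rhd_{p'-p}Y$ and Transitivity. For (U), augment the premises to $A\rhd_pA,X$ and $A,X\rhd_qX,Y$, and use Transitivity. For (S), augment $C\rhd_qD$ to $X\rhd_qX,D$, and use Transitivity and the two instances for (W). ⊠

## 5 Auxiliary Routes and Trees

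### 5.1 Routes

Routes are a sequential form of the hypergraph semantics of Naumov and Tao.

**Definition 4.** Let $h_1,\dots,h_t$ be atoms, where $t\ge0$ and $h_i=C_i\rhd_{q_i}D_i$. Put $Z_0=A$ and $Z_i=Z_{i-1}\cup D_i$. The sequence is a *route for* $A\rhd_pB$ if $C_i\subseteq Z_{i-1}$ for all $i$, $B\subseteq Z_t$, and $\sum_iq_i\le p$. It is *short* if $Z_i\ne Z_{i-1}$ for all $i$.

Deleting the members that add nothing makes a route short. The members of a short route are distinct, and their number is at most the number of attributes involved.

For a set $H$ of atoms, let $H^*$ be the set of atoms that have a route with all members in $H$. Then $H\subseteq H^*$. We identify a set of atoms with the assignment that makes exactly those atoms true. The assignment $H^*$ satisfies every instance: use the empty route for Reflexivity, the same route for Augmentation, and concatenation for Transitivity.

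**Lemma 1.** *Let $\varphi$ be provable, let $M$ be its set of atoms, and let $\lambda\ge1$. Suppose that a set $S$ of instances implies $h_1\wedge\dots\wedge h_t\to g^\lambda$ whenever $h_1,\dots,h_t\in M$ is a short route for $g\in M$. Then $S$ implies $\varphi^\lambda$.*

*Proof.* Let assignment $T$ satisfy $S$, and put $H=T\cap M$. Since $\varphi$ is provable, $H^*$ satisfies $\varphi$. For $g\in M$, if $g\in T$ then $g\in H^*$, and if $g\in H^*$ then $g^\lambda\in T$. So passing from $\varphi$ under $H^*$ to $\varphi^\lambda$ under $T$ can only lower the truth values of negative occurrences and raise those of positive ones. Hence $T$ satisfies $\varphi^\lambda$. ⊠

When Lemma 1 is applied, $M$ and $V$ denote the sets of atoms and of attributes of $\varphi$. Armstrong's system is the case in which all budgets are zero.

**Theorem 1.** *If $\varphi$ is provable, has size $s$, and has only zero budgets, then $\ell(\varphi)=O(s^2)$.*

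*Proof.* Let $A$ be a left side and $X$ any side of an atom in $M$. By Reflexivity, (W), and (U), the equivalence of $A\rhd_0X$ and $\bigwedge_{x\in X}A\rhd_0x$ is implied by $O(|X|+1)$ instances. Take these for all $A$ and $X$. Add $A\rhd_0A$, and add $A\rhd_0C\to(C\rhd_0D\to A\rhd_0D)$ for each $C\rhd_0D\in M$. This is $O(s^2)$ instances. Along a route for $A\rhd_0B$, they yield $A\rhd_0x$ for all $x\in Z_i$, by induction on $i$. Hence they yield $A\rhd_0B$, and Lemma 1 applies. ⊠

**Proposition 2.** *A provable disjunction of $k$ atoms and negated atoms is implied by at most $5k$ instances.*

*Proof.* Let $H$ be the set of atoms that occur negated. Since $H^*$ satisfies the disjunction, some unnegated atom has a short route in $H$. Follow it with Reflexivity, at most $k-1$ uses of (S), and (W). ⊠

In particular, every valid inference rule between atoms has a proof of linear length. The proposition also shows that more axioms of this kind would not help. If all valid disjunctions of atoms and negated atoms are admitted as axioms, those used in a proof of $\varphi$ still have total size at least $\ell(\varphi)/5$.

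### 5.2 Derivation Trees

**Definition 5.** Let $S$ be a set of instances and $H$ a set of atoms. An *$(S,H)$-tree* is a finite ordered tree labeled by atoms such that:

1. each leaf is either a *hypothesis leaf*, labeled by a member of $H$, or is labeled by a Reflexivity instance in $S$;
2. each inner node is labeled by the conclusion of an Augmentation or Transitivity instance in $S$, and its children are labeled by the premises, in order.

We count a node as lying below itself.

**Lemma 2.** *Suppose that $S$ implies $\psi\to g$, where $g$ is an atom, and that every assignment $T$ with $H\subseteq T\subseteq H^*$ satisfies $\psi$. Then $g$ labels the root of an $(S,H)$-tree.*

*Proof.* Let $T$ be the set of root labels of $(S,H)$-trees. It contains $H$ and satisfies $S$. It is contained in $H^*$, because $H^*$ satisfies all instances. Hence $T$ satisfies $\psi$, and so $g\in T$. ⊠

**Lemma 3.** *Let node $N$ of an $(S,H)$-tree have label $X\rhd_pY$.*

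1. *The hypothesis leaves below $N$, read from left to right, form a route for $X\rhd_pY$.*
2. *If the root has an empty left side, then each attribute of $X$ is in the right side of a hypothesis leaf to the left of $N$.*

*Proof.* Item 1 follows by induction from the leaves, using empty routes, unchanged routes, and concatenation as above.

For item 2, use induction from the root. The left side of a first or only child is contained in that of its parent. The left side of a second child is the right side of the first child. By item 1, it is covered by the left side of the parent and the hypothesis leaves below the first child. ⊠

## 6 Length Theorem for Integer Budgets

**Theorem 2.** *If $\varphi$ is provable and has $n$ attributes, $m$ atoms, and integer budgets at most $K$, where $K\ge1$, then $\ell(\varphi)=O(2^nm^2K)$.*

*Proof.* For each left side $A$ in $M$, take $A\rhd_0A$. For each such $A$, each $Z\subseteq V$, and each integer $0\le p\le K$, take the instances for two kinds of formulas:

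- $(A\rhd_pZ)\wedge(C\rhd_qD)\to A\rhd_{p+q}Z,D$, where $C\rhd_qD\in M$ and $C\subseteq Z$;
- the formulas (W) that lead from $A\rhd_pZ$ to an atom of $M$.

With these one can follow any route in $M$ for an atom of $M$. Apply Lemma 1. ⊠

### 6.1 The Hard Formulas

Fix a set $V$ of $n\ge2$ attributes and one more attribute $z$. Attribute $z$ serves only to express an order. Write $u\prec v$ for $(z,u\rhd_0v)\wedge\neg(z,v\rhd_0u)$.

**Definition 6.** For $k\in\{1,2\}$, let $\alpha_{n,k}$ be the formula
$$\Bigg(\bigwedge_{v\in V}\ \bigvee_{U\subseteq V,\ |U|\le k}\Big((U\rhd_1v)\wedge\bigwedge_{u\in U}u\prec v\Big)\Bigg)\ \to\ \varnothing\rhd_nV .$$

The formula has size $O(n^{k+1})$. All positive occurrences other than the conclusion have budget zero. So $\alpha_{n,k}^\lambda$ differs from $\alpha_{n,k}$ only in its conclusion, which is $\varnothing\rhd_{\lambda n}V$.

**Lemma 4.** *Formula $\alpha_{n,k}$ has a proof with at most $n(2^{n-1}-1)+n^3$ instances of Transitivity.*

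*Proof.* Augmentation by $z$ and $n^3$ instances of Transitivity make the relation $z,u\rhd_0v$ transitive on $V$. Under any assignment satisfying these instances, $\prec$ is a strict partial order. Let $v_1,\dots,v_n$ be a linear extension. The antecedent of $\alpha_{n,k}$ and Augmentation give $Z\rhd_1Z,v_i$ for $Z=\{v_1,\dots,v_{i-1}\}$. The conclusion now follows from the $n(2^{n-1}-1)$ instances
$$\varnothing\rhd_{|Z|}Z\to(Z\rhd_1Z,v\to\varnothing\rhd_{|Z|+1}Z,v),$$
where $v\in V$ and $\varnothing\ne Z\subseteq V\setminus\{v\}$. ⊠

**Definition 7.** A *$k$-schedule* is an enumeration $v_1,\dots,v_n$ of $V$ together with atoms $h_i=U_i\rhd_1v_i$ such that $U_i\subseteq\{v_1,\dots,v_{i-1}\}$, $|U_i|\le k$, and $v_{i-1}\in U_i$ for $i>1$. A leaf labeled $h_i$ is said to *buy* $v_i$.

**Lemma 5.** *If $S$ implies $\alpha_{n,k}^\lambda$, then for each $k$-schedule there is an $(S,\{h_1,\dots,h_n\})$-tree with root $\varnothing\rhd_{\lambda n}V$. It has at most $\lambda n$ hypothesis leaves, and each $h_i$ occurs among them. For $i>1$, every occurrence of $h_i$ is preceded by an occurrence of $h_{i-1}$.*

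*Proof.* Let $H$ consist of the atoms $h_i$ and the atoms $z,v_i\rhd_0v_j$ with $i<j$. A route in $H$ of total budget zero that starts at $\{z,v_j\}$ adds only attributes later than $v_j$. So $z,v_j\rhd_0v_i$ is not in $H^*$ when $i<j$. Therefore every assignment between $H$ and $H^*$ satisfies the antecedent of $\alpha_{n,k}^\lambda$, and Lemma 2 gives a tree.

By Lemma 3, its hypothesis leaves form a route for $\varnothing\rhd_{\lambda n}V$. No member of $H$ has $z$ in its right side, so the route uses only the atoms $h_i$. The remaining claims follow from Definition 4. ⊠

### 6.2 Counting Instances of Transitivity

Put $G(a)=n\sum_{s=0}^{a-1}\binom{n-1}{s}$ for $0\le a\le n$. Then $G(1)=n$ and $G(a)+G(n-a)=G(n)=n2^{n-1}$. The next inequality is the arithmetic behind the bound of Jerrum and Snir [1982]. We include a proof.

**Lemma 6.** *Let $a,b\ge1$, $c=n-a-b\ge0$, and $\omega=n!/(a!\,b!\,c!)$. Then*
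$$G(a)+G(b)+\omega\ge G(a+b)+n.$$

*Proof.* For $c=0$ this says $\binom na\ge n$. Let $c\ge1$. Since $G(a+b)=G(n)-G(c)$, the inequality is symmetric in $a,b,c$, and we may assume $a\le b\le c$.

If $a=b=2$, the left side exceeds the right by $n(n-1)(n-5)(n-6)/12\ge0$. Otherwise, since $G(a)\ge n$, it is enough to show that
$$\frac{G(a+b)-G(b)}{\omega}=\sum_{\substack{x+y=a-1\\ x,y\ge0}}\frac{a!\,b!\,c!}{(b+x)!\,(c+y)!}\le1 .$$
For $a=1$ the sum is $1$. For $a=2$ and $b\ge3$ it is at most $\frac24+\frac24$. For $a=3$ it is at most $\frac6{20}+\frac6{16}+\frac6{20}$. For $a\ge4$ it is at most $a\cdot a!/(a+1)^{a-1}\le24a/(a+1)^3<1$. ⊠

**Theorem 3.** *The least number of instances of Transitivity in a proof of $\alpha_{n,1}$ lies between $n(2^{n-1}-1)$ and $n(2^{n-1}-1)+n^3$.*

*Proof.* The upper bound is Lemma 4. For the lower bound, let $S$ imply $\alpha_{n,1}$. Each enumeration of $V$ has exactly one $1$-schedule. Fix a tree for it by Lemma 5. Its hypothesis leaves are exactly $h_1,\dots,h_n$, in this order. Let $I(N)$ be the interval of attributes bought below node $N$.

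We first show that a node $N$ labeled $X\rhd_pY$ has $Y\setminus X=I(N)$. Lemma 3 gives $Y\setminus X\subseteq I(N)$, and equality holds at the root. It passes to the child of an Augmentation node because $(B\cup C)\setminus(A\cup C)\subseteq B\setminus A$. It passes to the children of a Transitivity node because $C\setminus A\subseteq(B\setminus A)\cup(C\setminus B)$ and the intervals of the two children are disjoint.

Call a node a *fork* if it has two children, both with non-empty intervals. The instance $A\rhd_pB\to(B\rhd_qC\to A\rhd_{p+q}C)$ used at a fork determines these intervals as sets: $I=B\setminus A$ and $J=C\setminus B$. In particular, different forks of one tree use different instances. Give the fork the weight $n!/(a!\,b!\,c!)$, where $a=|I|$, $b=|J|$, and $c=n-a-b$.

By Lemma 6 and induction, the forks below a node with $i\ge1$ hypothesis leaves weigh at least $G(i)-n$ in total. So the forks of each tree weigh at least $n(2^{n-1}-1)$.

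Now fix an instance, and consider an enumeration whose tree uses it at a fork. By Lemma 3, all attributes of $A$ precede $I$, and $A$ contains the immediate predecessor of $I$ if there is one. So $I$ comes directly after the last attribute of $A$, or at the beginning if $A=\varnothing$, and $J$ comes directly after $I$. The enumeration is therefore determined by its restrictions to $I$, to $J$, and to the remaining attributes. There are at most $a!\,b!\,c!$ such enumerations.

Hence each instance contributes at most $n!$ to the total weight of all $n!$ trees. That total is at least $n!\cdot n(2^{n-1}-1)$. ⊠

## 7 Trade-off Theorem for Inflated Budgets

### 7.1 Upper Bound

**Lemma 7.** *Let $\varphi$ be provable, with $n$ attributes, $m$ atoms, and at most two attributes in each left side. If $d$ is an integer, $1\le d\le n$, and $\lambda\ge d3^d$, then $\ell(\varphi^\lambda)\le m^2\,2^{O((n/d)\log 2d)}$.*

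*Proof.* Fix $g=A\rhd_pB\in M$ and an ordering of $B$. Put $b=\lceil n/d\rceil$ and $c_j=(3^j-1)p$, so that $c_0=0$ and $c_j=3c_{j-1}+2p$. Call an atom $A\rhd_rX$ *admissible* if both of the following hold:

- $X\subseteq V$ has at most $4b$ elements or is an initial segment of $B$;
- $r=\lambda p$, or $r=ic_j+ep/n$ for integers $0\le j\le d$, $0\le i\le d+2$, and $0\le e\le2n$.

There are $O(n^3)$ such budgets, and at most $(2d)^{8n/d}$ subsets of $V$ have at most $4b$ elements. Since $(n/d)\log2d\ge\log2n$, there are $2^{O((n/d)\log2d)}$ admissible atoms.

Let $S_g$ contain the admissible instances of Reflexivity. Let it also contain the instances for all formulas (W), (U), and (S) whose atoms are admissible, except that the second premise of (S) ranges over $M$. Then $|S_g|\le m\,2^{O((n/d)\log2d)}$. By Lemma 1, it suffices to derive $g^\lambda$ from $S_g$ and any short route $h_1,\dots,h_t\in M$ for $g$.

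List the attributes of $Z_t\setminus A$ in order of first appearance in the sets $Z_i$. For a listed attribute $v$, let $h(v)$ be the member of the route that first adds it. The left side of $h(v)$ consists of attributes of $A$ and attributes added by earlier members. Cut the list into consecutive, possibly empty, blocks $L_1,\dots,L_d$ of at most $b$ attributes each. Put $W_j=A\cup L_1\cup\dots\cup L_j$.

We show by induction on $j$ that $A\rhd_{c_j}Y$ is derivable for every $Y\subseteq W_j$ with $|Y|\le b$. For $j=0$, use Reflexivity.

For $j\ge1$, let $X$ consist of the attributes of $W_{j-1}$ that belong to $Y$ or to the left side of some $h(v)$ with $v\in L_j$. Then $|X|\le3b$. The induction hypothesis and two uses of (U) give $A\rhd_{3c_{j-1}}X$.

Now go through the distinct atoms $h(v)$, $v\in L_j$, in the order of the route, and apply (S) to each. At each step, add to the right side only those attributes of $L_j$ that the atom is the first to add. Increase the budget by that of the atom, rounded up to a multiple of $p/n$. (If $p=0$, all these budgets are zero.) The left side of each atom is contained in the current right side, and the current right side has at most $4b$ elements. The total increase is at most $p+n\cdot p/n=2p$. The final right side is $X\cup L_j$, which contains $Y$. So (W) gives $A\rhd_{c_j}Y$, completing the induction.

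Finally, cut $B\subseteq W_d$ into $d$ consecutive, possibly empty, parts of at most $b$ attributes. Joining them by (U) gives $A\rhd_{dc_d}B$. Since $dc_d\le\lambda p$, formula (W) gives $g^\lambda$. ⊠

**Theorem 4.** *Let $\varphi$ be provable, with $n$ attributes, $m$ atoms, and at most two attributes in each left side. For $4\le\lambda\le2^n$,*
$$\ell(\varphi^\lambda)\le m^2\,2^{O(n\log\log\lambda/\log\lambda)}.$$

*Proof.* Apply Lemma 7 with the largest $d$ such that $d3^d\le\lambda$. Then $1\le d\le n$ and $d=\Theta(\log\lambda)$. ⊠

### 7.2 Lower Bound

Fix integers $t\ge1$ and $d\ge2$ with $n\ge4624\,dt$. We construct a $2$-schedule on which a small set of instances must overpay. The first step is the standard random construction of an expander [Pinsker 1973]. Write $[N]$ for $\{1,\dots,N\}$.

**Lemma 8.** *There is a function $f:[34t]\times[68]\to[34t]$ such that $|f(R\times[68])|\ge17t$ for every $R\subseteq[34t]$ of size $t$.*

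*Proof.* Choose $f$ uniformly at random. It maps a given $R\times[68]$ into a given set of size $17t$ with probability $2^{-68t}$. There are fewer than $2^{34t}\cdot2^{34t}$ such pairs of sets. ⊠

Divide the first $2312\,dt$ positions of an enumeration into $d$ consecutive *layers*. Divide each layer into $34t$ consecutive *groups* of $68$ positions. An attribute is *low* if it lies in a layer, and *high* otherwise. At most half of the attributes are low.

Every enumeration gives a $2$-schedule as follows. Set $U_1$ is empty. For $i>1$, set $U_i$ contains $v_{i-1}$. If $v_i$ is the $e$-th attribute of group $x$ in a layer $j\ge2$, then $U_i$ also contains the last attribute of group $f(x,e)$ in layer $j-1$.

Call a set *crowded* if it consists of low attributes only and has at least $t$ of them in a single layer.

**Lemma 9.** *If $S$ is a set of fewer than $d^{t-1}/4$ instances, then for some enumeration no side of an atom occurring in $S$ is crowded.*

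*Proof.* Choose the enumeration uniformly at random. Let $X\subseteq V$ have $x\ge t$ elements. Fix a layer and $t$ elements of $X$, and reveal the positions of these elements first.

Each of them lands in the layer with conditional probability at most $1/(2d)$, given that its predecessors did. Each remaining element of $X$ is then low with conditional probability at most $1/2$, given that all elements revealed so far are low. Hence $X$ is crowded with probability at most
$$d\binom xt(2d)^{-t}2^{-(x-t)}=d^{1-t}\binom xt2^{-x}\le d^{1-t}.$$
An instance has at most four distinct sides, so the union bound finishes the proof. ⊠

Suppose that $S$ implies $\alpha_{n,2}^\lambda$ and $|S|<d^{t-1}/4$. Fix an enumeration by Lemma 9, and a tree for its schedule by Lemma 5. Every label in the tree occurs in an instance in $S$, so no side of a label is crowded.

Call a hypothesis leaf *early* if it precedes the first leaf that buys a high attribute. Early leaves buy only low attributes. By Lemma 5, every low attribute is bought by an early leaf.

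**Definition 8.** A *piece* is either a full subtree, or a full subtree with the full subtree of one proper descendant of its root removed. That descendant is the *hole*. For a set $Q$ of nodes, let $\mu_j(Q)$ be the number of groups in layer $j$ whose last attribute is bought by an early leaf in $Q$.

Function $\mu_j$ is subadditive. It is at most $1$ on a leaf and is $0$ on an inner node.

**Lemma 10.** *If $j\ge2$ and a piece $Q$ has $\mu_j(Q)\ge3t$, then $\mu_{j-1}(Q)\ge15t$.*

*Proof.* Let $X$ be the left side of the root of $Q$. Let $Y$ be the right side of the hole if there is a hole and it lies to the left of some early leaf of $Q$. Otherwise let $Y=\varnothing$.

All hypothesis leaves to the left of the root of $Q$ are early, because $Q$ contains an early leaf. If $Y\neq\varnothing$, all hypothesis leaves below or to the left of the hole are early too. By Lemma 3, sets $X$ and $Y$ therefore consist of low attributes. They are not crowded, so $X\cup Y$ has fewer than $2t$ attributes in each layer.

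Regard the hole, if any, as one more hypothesis leaf, and apply item 1 of Lemma 3 to the root of $Q$. This gives the following property:

> (∗) Every attribute in the left side of an early leaf of $Q$ either belongs to $X\cup Y$ or is bought by an early leaf of $Q$.

At least $t$ of the groups counted by $\mu_j(Q)$ are disjoint from $X\cup Y$. Take any one of them. Its last attribute is bought by an early leaf of $Q$. Since $v_{i-1}\in U_i$, repeated use of (∗) shows that all its attributes are bought by early leaves of $Q$.

By Lemma 8, the left sides of the leaves found for these $t$ groups contain the last attributes of at least $17t$ groups of layer $j-1$. Fewer than $2t$ of those attributes belong to $X\cup Y$. By (∗), the others are bought by early leaves of $Q$. ⊠

The next lemma is a variant of the tree-splitting argument of Brent [1974].

**Lemma 11.** *If $a$ is a positive integer and a piece $Q$ has $\mu_j(Q)\ge5a$, then $Q$ contains two disjoint pieces, each with $\mu_j\ge a$.*

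*Proof.* *Case I:* $Q$ contains a full subtree $T$ with $\mu_j(T)\ge3a$. Let $T'\subseteq T$ be a minimal full subtree with $\mu_j(T')\ge a$. Nodes have at most two children, so $\mu_j(T')<2a$. Then $T'$ and $T\setminus T'$ are the required pieces.

*Case II:* every full subtree contained in $Q$ has $\mu_j<3a$. Then $Q$ has a hole. Let $N_0,\dots,N_e$ be the path from the root of $Q$ to the hole. Let $Q_i$ be the piece with root $N_0$ and hole $N_i$, and put $Q_0=\varnothing$. Take the least $i$ with $\mu_j(Q_i)\ge a$.

Piece $Q_i$ consists of $Q_{i-1}$, the inner node $N_{i-1}$, and at most one full subtree. So $\mu_j(Q_i)<4a$, and hence $i<e$. Then $Q_i$ and the piece with root $N_i$ and hole $N_e$ are as required. ⊠

**Lemma 12.** *If $t\ge1$, $d\ge2$, $n\ge4624\,dt$, and $\lambda n\le t2^d$, then $\ell(\alpha_{n,2}^\lambda)\ge d^{t-1}/4$.*

*Proof.* Suppose not, and take the tree fixed above. We show by induction on $j$ that a piece with $\mu_j\ge3t$ has at least $3t\cdot2^{j-1}$ hypothesis leaves. This is immediate for $j=1$. For $j\ge2$, Lemmas 10 and 11 give two disjoint subpieces with $\mu_{j-1}\ge3t$, and the induction hypothesis applies to both.

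The whole tree has $\mu_d=34t$. It therefore has at least $3t\cdot2^{d-1}>\lambda n$ hypothesis leaves, contrary to Lemma 5. ⊠

**Theorem 5.** *For all $n\ge4$ and $4\le\lambda\le2^n$,*
$$\ell(\alpha_{n,2}^\lambda)=2^{\Theta(n\log\log\lambda/\log\lambda)},$$
*where the implied constants are absolute.*

*Proof.* Formula $\alpha_{n,2}$ has $n+1$ attributes and $O(n^3)$ atoms, and its left sides have at most two attributes. The exponent above is $\Omega(\log n)$. So the upper bound follows from Lemma 4 and Theorem 4.

For the lower bound, put $d=\lceil2\log\lambda\rceil+30$ and $t=\lfloor n/(4624\,d)\rfloor$. It suffices to show that $\log\ell(\alpha_{n,2}^\lambda)=\Omega((n/d)\log d)$.

If $t\ge2$, then $t\ge n/(9248\,d)$. Also $2^d=2^{d/2}\cdot2^{d/2}\ge2^{15}\lambda\cdot d$. Hence $t2^d\ge\lambda n$, and Lemma 12 gives
$$\ell(\alpha_{n,2}^\lambda)\ge d^{t-1}/4\ge d^{t/4}.$$

If $t\le1$, then $n/9248<d\le2n+31$, so $(n/d)\log d=O(\log n)$. In any tree from Lemma 5, each of $h_1,\dots,h_n$ is a premise of an instance, and an instance has at most two premises. Hence $\ell(\alpha_{n,2}^\lambda)\ge n/2$, which is enough. ⊠

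**Corollary 1.** *Formulas $\alpha_{n,2}^\lambda$ have proofs of polynomial length when $\lambda=2^n$, and polynomial length requires $\lambda=2^{\Omega(n)}$.*

## 8 Length Theorem for Real Budgets

We return to exact budgets and drop the bound on their magnitude. The number of atoms now becomes the main parameter.

**Lemma 13.** *Let $n\ge2$, $m\ge n$, and $r=\lfloor n/2\rfloor$. If $\varphi$ is provable and has at most $n$ attributes and at most $m$ atoms, then $\ell(\varphi)\le2^{O(n)}(m/n)^{r+1}$.*

*Proof.* Write $w(h)$ for the budget of atom $h$, and $w(F)$ for the total budget of a set $F\subseteq M$. Let $P$ consist of the numbers $w(F)$ with $|F|\le r+1$ and the non-negative numbers $w(g)-w(F)$ with $g\in M$ and $|F|\le r$.

For all $A,Z\subseteq V$, take $A\rhd_0A$ and the instances for the following formulas. In items 1 and 2, $h=C\rhd_qD\in M$, $C\subseteq Z$, and $|F|\le r$.

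1. $(A\rhd_pZ)\wedge h\to A\rhd_{p+q}Z,D$, where $p=w(F)$.
2. The same formula, where $p=w(g)-w(F)\ge0$ for some $g\in M$, and $h\in F$.
3. $A\rhd_pZ\to A\rhd_{p'}Z$, where $p<p'$ are consecutive members of $P$.
4. $A\rhd_pZ\to A\rhd_pB$, where $A\rhd_pB\in M$ and $B\subseteq Z$.

There are at most $(3m/r)^r$ choices of $F$, and $r\ge n/3$. So the number of instances is $O(4^nnm(3m/r)^r)\le2^{O(n)}(m/n)^{r+1}$.

A short route for $g\in M$ has at most $2r+1$ members. Follow its first $r+1$ members, or all of them if there are fewer, using item 1. Let $F$ be the set of remaining members. Raise the budget to $w(g)-w(F)$ using item 3. Follow the remaining members using item 2, and finish with item 4. Apply Lemma 1. ⊠

For the lower bound, fix integers $r\ge1$ and $q\ge2$ and attributes $a_1,\dots,a_{2r}$. Read $a_0$ as $\varnothing$. For $1\le i\le2r$ and integers $0\le x,u<q$, define:

- $e_{i,x}$ to be $a_{i-1}\rhd_pa_i$ with $p=xq^{(i-1)\bmod r}+2^{-i}$;
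- $g_u$ to be $\varnothing\rhd_pa_{2r}$ with $p=u(1+q+\dots+q^{r-1})+1-2^{-2r}$;
- $\beta_u$ to be $\Big(\bigwedge_{i=1}^r\bigvee_{x=0}^u(e_{i,x}\wedge e_{i+r,u-x})\Big)\to g_u$.

Each $\beta_u$ is provable by Transitivity, because the budgets of any choice of disjuncts add up to the budget of $g_u$.

**Lemma 14.** *For every non-empty $R\subseteq\{0,\dots,q-1\}$,*
$$\ell\Big(\bigwedge_{u\in R}\beta_u\Big)\ge\sum_{u\in R}(u+1)^r.$$

*Proof.* Let $S$ imply the conjunction. Choose $u\in R$ and $x_1,\dots,x_r\in\{0,\dots,u\}$, and put $x_{i+r}=u-x_i$. Lemma 2, with $H=\{e_{i,x_i}:1\le i\le2r\}$, gives a tree with root $g_u$.

Its hypothesis leaves form a route for $g_u$, so they include every member of $H$. The budgets in $H$ are positive and add up to the budget of $g_u$. Hence each member occurs exactly once, and they occur in order.

The budget of a node is at least the total budget of the hypothesis leaves below it. The excess at an inner node is the sum of the excesses at its children, and it is zero at the root. So it is zero everywhere.

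Take a lowest node with more than $r$ hypothesis leaves. It is a Transitivity node. Its children cover adjacent intervals $I$ and $J$ of indices, each of length at most $r$. The fractional part of the first child's budget determines $I$. Its integer part has the numbers $x_i$, $i\in I$, as base-$q$ digits in distinct places. Likewise, the second child's budget determines $J$ and the numbers $x_i$, $i\in J$.

Interval $I\cup J$ has more than $r$ elements. It therefore contains both $i$ and $i+r$ for some $i$, and at least one of them for every $i\le r$. So the instance used at this node determines $u$ and all the $x_i$. Different choices thus require different instances. ⊠

**Theorem 6.** *Let $n\ge2$ and $m\ge2(n+1)$. The maximum of $\ell(\varphi)$ over provable formulas with at most $n$ attributes and at most $m$ atoms is within a factor $2^{O(n)}$ of $(m/n)^{\lfloor n/2\rfloor+1}$.*

*Proof.* The upper bound is Lemma 13. For the lower bound, put $r=\lfloor n/2\rfloor$ and $q=\lfloor m/(n+1)\rfloor\ge m/(3n)$. The conjunction of all $\beta_u$ has at most $(2r+1)q\le m$ atoms. By Lemma 14, it needs at least $\sum_{u=1}^qu^r\ge q^{r+1}/(r+1)$ instances. ⊠

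**Corollary 2.** *The maximum of $\ell(\varphi)$ over provable formulas of size at most $s$ is $2^{\Theta(s)}$.*

*Proof.* For the upper bound, apply Lemma 13 with $n=m=s$. For the lower bound, take $q=2$. Formula $\beta_1$ has size $O(r)$ and needs $2^r$ instances by Lemma 14. ⊠

## 9 Conclusion

Adding budgets to Armstrong's axioms preserves completeness but raises the worst-case length of proofs from polynomial to exponential. Overpaying removes this growth only slowly. For formulas with at most two attributes in each left side, the optimal exponent at inflation $4\le\lambda\le2^n$ has order $n\log\log\lambda/\log\lambda$.

Our lower bounds concern the system of Naumov and Tao and, through Proposition 2, its extensions by valid clauses. They do not rule out short proofs in a richer language. We also leave open the optimal trade-off for left sides of unbounded size.
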